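Claude

*Autonomous unpublished manuscript*

# Lagrange Multipliers with Optimal Sensitivity when Low-Dimensional Images of the Tangent Cone Are Convex

**Abstract**

For smooth problems with inequality constraints and a set constraint, Bertsekas proved that the Lagrange multiplier of minimum norm, when there is one, measures the best first order gain in cost per unit of constraint violation, provided the tangent cone of the set is convex. We determine how much of this convexity is needed. For a given set and point, the conclusion holds for all problems with $r$ inequality constraints if and only if every linear image of the tangent cone in $\Re^r$ has convex closure. Otherwise, the multiplier can overstate the gain by an arbitrarily large factor. The condition is automatic for $r=1$, and we find the exact range of $r$ for sparsity and rank constraints. We also treat problems without a set constraint that satisfy the second order sufficiency condition. For these we compute the threshold for local exactness of the Euclidean norm penalty when the active gradients have rank deficiency at most one, or at most two under strict complementarity.

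## 1. INTRODUCTION

Our subject is the problem

$$\begin{aligned}&\text{minimize}\quad f(x)\\ &\text{subject to}\quad x\in X,\qquad g_j(x)\le 0,\quad j=1,\ldots,r,\end{aligned}\tag{P}$$

in which $X\subset\Re^n$ is an arbitrary nonempty set and $f,g_1,\ldots,g_r:\Re^n\to\Re$ are smooth, that is, continuously differentiable.

Norms are Euclidean, and a prime indicates a transpose. We write $g=(g_1,\ldots,g_r)$, and $z^+$ for the vector with components $\max\{0,z_j\}$. Closure and convex hull are denoted by cl and conv. Cones contain the origin but need not be convex. The tangent cone $T_X(x^*)$ consists of the limits of sequences $(x^k-x^*)/t_k$ with $x^k\in X$ and $t_k\downarrow0$.

Let $x^*$ be a local minimum, and let $A(x^*)=\{j\mid g_j(x^*)=0\}$. We call $\mu\in\Re^r$ a *Lagrange multiplier* if $\mu\ge0$, $\mu_j=0$ for $j\notin A(x^*)$, and

$$\Big(\nabla f(x^*)+\sum_{j=1}^r\mu_j\nabla g_j(x^*)\Big)'d\ge0,\qquad\forall\ d\in T_X(x^*).\tag{1.1}$$

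These vectors form a closed convex set $M$. When $M$ is nonempty, $\mu^*$ denotes its element of minimum norm. Bertsekas [Ber04] showed that the estimate

$$f(x^*)-f(x)\le c\,\|g^+(x)\|+o(\|x-x^*\|),\qquad x\in X,\ x\to x^*,\tag{1.2}$$

holds with $c=\|\mu^*\|$, and that it is sharp if $T_X(x^*)$ is convex.

We will replace convexity by an inequality between two integers. The first is the *convexity index* of a cone $T$,

$$\kappa(T)=\sup\big\{m\ge1\ \big|\ \operatorname{cl}(BT)\text{ is convex for every linear map }B\text{ into }\Re^m\big\}.$$

The property in braces is inherited by smaller values of $m$. Every cone in $\Re$ is convex, so $\kappa(T)\ge1$. A closed cone has $\kappa(T)=\infty$ exactly when it is convex.

For the second integer, let $V$ be the span of $T_X(x^*)$, and let $L$ be the largest subspace with $T_X(x^*)+L=T_X(x^*)$. Let $G$ be the matrix with rows $\nabla g_j(x^*)'$, $j\in A(x^*)$. The *defect* of the constraints at $x^*$ is

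$$s=\dim(GV)-\dim(GL).$$

Thus $s\le\operatorname{rank}G\le r$. An equality constraint, written as two inequalities, adds at most one to $s$.

Our main result is the following. All proofs are in Section 2.

**Proposition 1.1:** Let $x^*$ be a local minimum of (P). Suppose that $M$ is nonempty and that $s\le\kappa\big(T_X(x^*)\big)$.

(a) The smallest $c\ge0$ for which (1.2) holds is $\|\mu^*\|$. If $\mu^*\ne0$, there are infeasible points $x^k\in X$ with $x^k\to x^*$ and

$$\lim_{k\to\infty}\frac{f(x^*)-f(x^k)}{\|g^+(x^k)\|}=\|\mu^*\|,\qquad\lim_{k\to\infty}\frac{g^+(x^k)}{\|g^+(x^k)\|}=\frac{\mu^*}{\|\mu^*\|}.\tag{1.3}$$

(b) Let $u\in\Re^r$ be such that $\sigma(u)=\inf_{\mu\in M}\mu'u$ is finite. There are $x^k\in X$ and $t_k>0$, with $x^k\to x^*$ and $t_k\to0$, such that

$$g(x^k)\le t_ku+o(t_k),\qquad f(x^*)-f(x^k)=t_k\sigma(u)+o(t_k).\tag{1.4}$$

Conversely, the first relation in (1.4), together with $x^k\in X$ and $\|x^k-x^*\|=O(t_k)$, implies $f(x^*)-f(x^k)\le t_k\sigma(u)+o(t_k)$.

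If $s<\kappa\big(T_X(x^*)\big)$, nonemptiness of $M$ need not be assumed separately: it holds whenever (1.2) holds for some $c\ge0$.

In particular, (a) and (b) require nothing of $X$ when $s\le1$. The next result shows that, as bounds on the number of constraints, both thresholds are optimal for every set and at every point.

**Proposition 1.2:** Let $X\subset\Re^n$, $x^*\in X$, $r\ge1$, and $\epsilon\in(0,1)$.

(a) If $r>\kappa\big(T_X(x^*)\big)$, there are a smooth convex function $f$ and affine functions $g_1,\ldots,g_r$ vanishing at $x^*$ such that

$$f(x^*)-f(x)\le\epsilon\|g^+(x)\|-\|x-x^*\|^2,\qquad\forall\ x\in X,\tag{1.5}$$

while $M$ is nonempty and $\|\mu^*\|=1$.

(b) If $r\ge\kappa\big(T_X(x^*)\big)$, there are functions of the same kind for which (1.5) holds and $M$ is empty.

Inequality (1.5) makes $x^*$ the unique global minimum of (P). Thus, for fixed $X$, $x^*$, and $r$, the following statements are equivalent:

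(i) Every linear image of $T_X(x^*)$ in $\Re^r$ has convex closure.

(ii) The conclusion of Prop. 1.1(a) holds for every problem (P) that has $x^*$ as a local minimum with $M\ne\emptyset$.

(iii) There is a $\gamma>0$ such that, for every such problem, each constant $c\ge 0$ satisfying (1.2) is at least $\gamma\|\mu^*\|$.

The equivalence concerns the whole class of problems. An individual problem may satisfy (1.3) even though (i) fails.

The closest earlier result is Prop. 1.1 of [Ber04], which corresponds to the case $\kappa=\infty$ of our Prop. 1.1(a). It builds on the informative multipliers of Bertsekas and Ozdaglar [BeO02], and on a result for convex programs by Bertsekas, Ozdaglar, and Tseng [BOT06]. Example 1.2 of [Ber04] shows that convexity cannot simply be dropped. That example has $\kappa=1$ and $s=2$, the smallest values at which failure is possible. The interpretation of $\sigma(u)$ as a shadow price is classical under constraint qualifications; see Gauvin [Gau80].

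The image of the tangent cone under the linearized cost and constraints is a familiar tool in multiplier theory; see Flores-Bazán and Mastroeni [FlM15]. This image lies in $\Re^{r+1}$, so a direct separation argument would call for $\kappa\ge r+1$. We save one dimension by showing that a cone in $\Re^{m+1}$ with index at least $m$ contains, up to closure, the whole boundary of its convex hull. Sets with convex projections have been studied by Barov, Cobb, and Dijkstra [BCD02], and a statement in the reverse direction is Lemma 4.2 of Blekherman, Dey, and Sun [BDS22]. Our boundary property depends on the set being a cone: two sides of a triangle have convex projections on all lines but do not contain the third side.

The index can be computed for some common nonconvex sets.

**Example 1.1:**

Let $0\le p<\ell$ and $q=\ell-p$.

(a) Let $X$ consist of the vectors in $\Re^n$, or of the nonnegative vectors, with at most $\ell<n$ nonzero components. If $x^*$ has $p$ nonzero components, then
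$$\kappa\big(T_X(x^*)\big)=q.$$

(b) Let $X$ consist of the real $n_1\times n_2$ matrices of rank at most $\ell<\min\{n_1,n_2\}$, or of the symmetric positive semidefinite $n_1\times n_1$ matrices of rank at most $\ell<n_1$. If $x^*$ has rank $p$, then
$$\kappa\big(T_X(x^*)\big)=\frac{q(q+3)}2.$$

None of these tangent cones is convex, so the sharpness result of [Ber04] does not apply. In case (b) with $q=5$, for instance, Prop. 1.1 covers all problems that have a multiplier and at most 20 constraints, and Prop. 1.2 gives a counterexample with 21.

Nonconvex cones are useful even when $X=\Re^n$. Because of the remainder in (1.2), the ratio of cost gain to violation may exceed $\|\mu^*\|$ along sequences whose violation is $o(\|x^k-x^*\|)$. Our analysis, applied to a cone of rank one matrices, identifies the largest limit of this ratio for a class of degenerate problems.

For twice continuously differentiable data, define

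$$\Gamma=\{z\mid\nabla f(x^*)'z\le0,\ Gz\le0\},\qquad H(\mu)=\nabla^2f(x^*)+\sum_{j=1}^r\mu_j\nabla^2g_j(x^*),$$

$$M_2=\{\mu\in M\mid z'H(\mu)z\ge0,\ \forall\ z\in\Gamma\},$$

$$s_2=\dim\Big\{\sum_{j\in A(x^*)}\lambda_j\nabla^2g_j(x^*)\ \Big|\ G'\lambda=0\Big\}.$$

The set $M_2$ is closed and convex, and $s_2$ is at most the rank deficiency $|A(x^*)|-\operatorname{rank}G$.

**Proposition 1.3:** Let $X=\Re^n$, let $f$ and $g$ be twice continuously differentiable, and let $x^*$ be a local minimum of (P). Suppose that some $\bar\mu\in M$ satisfies $z'H(\bar\mu)z>0$ for all nonzero $z\in\Gamma$, and that

$$s_2\le\kappa\big(\{zz'\mid z\in\Gamma\}\big).\tag{1.6}$$

Let $\nu^*$ be the element of minimum norm in $M_2$. Then

$$\inf\big\{c\ge0\ \big|\ x^*\text{ is a local minimum of }f+c\|g^+\|\big\}=\|\nu^*\|.\tag{1.7}$$

If $\nu^*\neq0$, some infeasible sequence converging to $x^*$ satisfies (1.3) with $\nu^*$ in place of $\mu^*$. Condition (1.6) holds if $s_2\le1$, and also if $s_2\le2$ and $\Gamma$ is a subspace.

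The cone $\Gamma$ is a subspace under strict complementarity, that is, when some multiplier is positive on all of $A(x^*)$. The inequality $\le$ in (1.7) is essentially due to Han and Mangasarian [HaM79] and does not need (1.6). Our contribution is the reverse inequality and the sequence attaining it. Related rank conditions have been used to prove the existence of second order multipliers; see Baccari and Trad [BaT04] and Haeser [Hae17].

The last example shows that $\nu^*$ can differ from $\mu^*$, and that "$s_2\le2$" cannot be replaced by "$s_2\le3$."

**Example 1.2:**

Let $X=\Re^2$ and $x^*=0$. First take

$$f(x)=\tfrac14x_1^2-x_2,\qquad g_1(x)=x_2,\qquad g_2(x)=x_2-x_1^2.$$

Here $M=\{\mu\ge0\mid\mu_1+\mu_2=1\}$, $M_2=\{\mu\in M\mid\mu_2\le1/4\}$, and $s_2=1$. Prop. 1.3 applies with $\bar\mu=(1,0)$. The best limiting ratio is $\|\nu^*\|=\sqrt{10}/4$, attained along $x_2=\frac32x_1^2$, whereas $\|\mu^*\|=1/\sqrt2$.

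Next let $v_1,v_2,v_3$ be unit vectors at mutual angles of $120^\circ$, and take

$$g_j(x)=(v_j'x)^2,\qquad f(x)=-\sum_{j=1}^3g_j(x)=-\tfrac32\|x\|^2.$$

Now $\Gamma=\Re^2$, $s_2=3$, and $H(\mu)=2\sum_j(\mu_j-1)v_jv_j'$, which is positive definite at $\bar\mu=(2,2,2)$. Taking traces gives $\sum_j\mu_j\ge3$ on $M_2$, so $\nu^*=(1,1,1)$. Since $\|g(x)\|^2=\frac98\|x\|^4$, the ratio of gain to violation equals $\sqrt2$ at every $x\ne0$. This is less than $\|\nu^*\|=\sqrt3$.

## 2. PROOFS

We begin with some elementary properties of the index.

**Lemma 2.1:** Let $T$ be a cone with span $V$, let $L$ be a subspace with $T+L=T$, and let $B$ be a linear map. Then $\kappa(BT)\ge\kappa(T)$. If $\dim(BV)-\dim(BL)\le\kappa(T)$, then $\operatorname{cl}(BT)$ is convex. Also, $\kappa(\Re^p\times Z)=\kappa(Z)$ for every cone $Z$.

**Proof:** The first claim holds because a linear image of $BT$ is a linear image of $T$.

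Let $\pi$ be the orthogonal projection onto $(BL)^\perp$. Since $BT+BL=BT$, the set $BT$ is the orthogonal sum of $BL$ and $\pi BT$. Hence

$$\operatorname{cl}(BT)=BL+\operatorname{cl}(\pi BT).\tag{2.1}$$

The cone $\pi BT$ is a linear image of $T$ in a space of dimension $\dim(BV)-\dim(BL)$, which proves the second claim.

Finally, let $T=\Re^p\times Z$ and $L=\Re^p\times\{0\}$. If $B$ maps into $\Re^m$, then $\pi BT$ is a linear image of $Z$ in $\Re^m$, so (2.1) gives $\kappa(T)\ge\kappa(Z)$. The reverse inequality follows from the first claim. **Q.E.D.**

The next lemma is the step that saves a dimension. The idea is to project along a direction very close to the point that we wish to approximate.

**Lemma 2.2:** Let $K$ be a cone in a Euclidean space $W$ with $\dim W\le\kappa(K)+1$. Then every boundary point in $W$ of $C=\operatorname{cl}(\operatorname{conv}K)$ belongs to $\operatorname{cl}K$.

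**Proof:** Let $y$ be a boundary point. Since $C$ is a closed convex cone, there is a unit vector $h\in W$ with $h'y=0$ and $h'z\ge0$ for all $z\in C$. Fix $\delta>0$ and define

$$Bz=z-\frac{h'z}{\delta}\,(y+\delta h),\qquad z\in W.$$

We have $h'Bz=0$ for all $z$, so $B$ has rank at most $\kappa(K)$. Therefore $\operatorname{cl}(BK)$ is convex, and so it contains $BC$. In particular, it contains $By=y$.

Choose $z^k\in K$ with $Bz^k\to y$, and put $t_k=h'z^k/\delta\ge0$. Then $z^k=Bz^k+t_k(y+\delta h)$, so

$$\frac{z^k}{1+t_k}-y=\frac{Bz^k-y}{1+t_k}+\frac{t_k}{1+t_k}\,\delta h.$$

The points $z^k/(1+t_k)$ lie in $K$, so the distance from $y$ to $K$ is at most $\delta$. Since $\delta$ is arbitrary, $y\in\operatorname{cl}K$. **Q.E.D.**

We now treat the linearized problem. For closed convex $T$, conclusion (2.3) below is the lemma from [BeO02] on which [Ber04] relies.

**Lemma 2.3:** Let $T$, $V$, and $L$ be as in Lemma 2.1. Let $a$ be a vector, let $G$ be a linear map into $\Re^r$, and put

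$$s=\dim(GV)-\dim(GL),\qquad M=\{\mu\ge0\mid a'd+\mu'Gd\ge0,\ \forall\ d\in T\}.$$

(a) Suppose that $M\ne\emptyset$ and $s\le\kappa(T)$. Whenever $\sigma(u)=\inf_{\mu\in M}\mu'u$ is finite, there are $d^k\in T$ with

$$a'd^k\to-\sigma(u),\qquad(Gd^k-u)^+\to0.\tag{2.2}$$

If $u$ is the minimum norm element $\mu^*$ of $M$, then $\sigma(u)$ is finite and

$$a'd^k\to-\|\mu^*\|^2,\qquad(Gd^k)^+\to\mu^*.\tag{2.3}$$

(b) Suppose that $s<\kappa(T)$ and that, for some $c\ge0$, we have $a'd+c\|(Gd)^+\|\ge0$ for all $d\in T$. Then $M\ne\emptyset$.

**Proof:** Define

$$\Lambda d=(a'd,Gd),\qquad E=\operatorname{cl}\big(\Lambda T+\Re^{r+1}_+\big),\qquad e=(1,0,\ldots,0).$$

Note that $\Lambda V\subset\Re\times GV$ and $\dim(\Lambda L)\ge\dim(GL)$. Also, any vector $(\nu_0,\nu)$ having nonnegative inner product with all points of $E$ satisfies

$$\nu_0\ge0,\qquad\nu\ge0,\qquad\nu_0a'd+\nu'Gd\ge0,\quad\forall\ d\in T.\tag{2.4}$$

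(a) We first show that $E$ is convex. Let $\pi$ be the orthogonal projection onto $(\Lambda L)^\perp$, and set

$$W=\pi(\Re\times GV),\qquad K=\pi\Lambda T,\qquad C=\operatorname{cl}(\operatorname{conv}K).$$

Then $K\subset W$, $\pi e\in W$, and $\dim W\le s+1\le\kappa(K)+1$.

Take $\mu\in M$ and let $h=(1,\mu)$. The function $z\mapsto h'z$ is nonnegative on $\Lambda T$, so it vanishes on the subspace $\Lambda L\subset\Lambda T$. Hence $h'\pi z=h'z$ for all $z$. It follows that $h'z\ge0$ on $C$ and that $h'\pi e=1$.

Let $y\in\operatorname{conv}(\Lambda T)$. The set of $t\ge0$ with $\pi(y-te)\in C$ is closed, contains $0$, and is bounded above by $h'y$. Let $\bar t$ be its largest element. Then $\pi(y-\bar te)$ is a boundary point of $C$ in $W$, and Lemma 2.2 places it in $\operatorname{cl}K$. By (2.1), $y-\bar te\in\operatorname{cl}(\Lambda T)$, so $y\in E$. Consequently

$$E=\operatorname{cl}\big(\operatorname{conv}(\Lambda T)+\Re^{r+1}_+\big),$$

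which is a closed convex cone.

Next we show that $(-\sigma(u),u)\in E$. If not, separation gives $(\nu_0,\nu)$ satisfying (2.4) and $\nu'u<\nu_0\sigma(u)$. For $\mu\in M$ and $t>0$, the vector $(\mu+t\nu)/(1+t\nu_0)$ lies in $M$, so

$$(\mu+t\nu)'u\ge(1+t\nu_0)\sigma(u).$$

Dividing by $t$ and letting $t\to\infty$ gives a contradiction.

There are therefore $d^k\in T$ with $\limsup_k a'd^k\le-\sigma(u)$ and $(Gd^k-u)^+\to0$. For each $\mu\in M$,

$$a'd^k\ge-\mu'Gd^k\ge-\mu'u-\mu'(Gd^k-u)^+.$$

Thus $\liminf_k a'd^k\ge-\mu'u$ for every $\mu\in M$, and (2.2) follows.

Now let $u=\mu^*$. The projection theorem gives $\mu'\mu^*\ge\|\mu^*\|^2$ on $M$, so $\sigma(\mu^*)=\|\mu^*\|^2$. Put $w^k=(Gd^k)^+$. By (2.2),

$$\limsup_{k\to\infty}\|w^k\|\le\|\mu^*\|,\qquad\mu^{*\prime}w^k\ge\mu^{*\prime}Gd^k\ge-a'd^k\to\|\mu^*\|^2.$$

Expanding $\|w^k-\mu^*\|^2$ shows that $w^k\to\mu^*$, which proves (2.3).

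(b) Here $\dim(\Lambda V)-\dim(\Lambda L)\le s+1\le\kappa(T)$. By Lemma 2.1, $\operatorname{cl}(\Lambda T)$ is convex, and hence so is $E$. The function $(z_0,z)\mapsto z_0+c\|z^+\|$ is continuous, nondecreasing in each coordinate, and nonnegative on $\Lambda T$. It is therefore nonnegative on $E$, so $-e\notin E$. Separation yields (2.4) with $\nu_0>0$, and then $\nu/\nu_0\in M$. **Q.E.D.**

**Proof of Proposition 1.1:** An inactive constraint stays below a negative constant near $x^*$, and its multiplier is zero. It affects none of the assertions, so we may delete all such constraints. Put $T=T_X(x^*)$ and $a=\nabla f(x^*)$. The set $M$ of Lemma 2.3 is then the set of Lagrange multipliers.

The upper bounds are obtained as in [Ber04]. As $x\to x^*$ in $X$, all limit points of $(x-x^*)/\|x-x^*\|$ lie in $T$. For each $\mu\in M$, a first order expansion of $f+\mu'g$ and (1.1) thus give

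$$f(x^*)-f(x)\le\mu'g(x)+o(\|x-x^*\|).$$

Taking $\mu=\mu^*$ proves (1.2) with $c=\|\mu^*\|$. For sequences as in the converse part of (b), we obtain $\limsup_k\big(f(x^*)-f(x^k)\big)/t_k\le\mu'u$ for each $\mu\in M$, which proves that part.

For every $d\in T$ there are sequences of points $x\in X$ and scalars $t\downarrow0$ along which

$$\frac{x-x^*}{t}\to d,\qquad\frac{f(x)-f(x^*)}t\to a'd,\qquad\frac{g(x)}t\to Gd.\tag{2.5}$$

Hence any $c\ge0$ satisfying (1.2) also satisfies

$$a'd+c\|(Gd)^+\|\ge0,\qquad\forall\ d\in T.\tag{2.6}$$

Lemma 2.3(b) now gives the last assertion of the proposition. Substituting the sequence from (2.3) in (2.6) gives $c\|\mu^*\|\ge\|\mu^*\|^2$, so $\|\mu^*\|$ is the smallest admissible constant.

Let $\{d^k\}$ satisfy (2.2); this sequence need not be bounded. Applying (2.5) to each $d^k$ separately, choose $x^k\in X$ and $t_k\in(0,1/k)$ with

$$\|x^k-x^*\|+\left|\frac{f(x^k)-f(x^*)}{t_k}-a'd^k\right|+\left\|\frac{g(x^k)}{t_k}-Gd^k\right\|<\frac1k.$$

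This proves (1.4). When $u=\mu^*$, relation (2.3) yields

$$\frac{f(x^*)-f(x^k)}{t_k}\to\|\mu^*\|^2,\qquad\frac{g^+(x^k)}{t_k}\to\mu^*.\tag{2.7}$$

If $\mu^*\ne0$, the points $x^k$ are infeasible for large $k$, and (1.3) follows. **Q.E.D.**

For the converse, we use the fact that a linear change of variables can widen a gap in a cone as much as we need.

**Lemma 2.4:** Let $T$ be a cone and let $m>\kappa(T)$. Let $D\subset\Re^m$ be a closed cone such that, for some $h$, we have $h'z>0$ for all nonzero $z\in D$. For every nonzero $b\in D$, there is a linear map $Q$ into $\Re^m$ with

$$QT\cap D=\{0\},\qquad b\in Q(\operatorname{conv}T).$$

**Proof:** Choose $B$ into $\Re^m$ such that $K=\operatorname{cl}(BT)$ is not convex. Some point of $\operatorname{conv}(BT)$ lies outside $K$, and this point is nonzero. After composing $B$ with an invertible map, we may assume that it is $b$.

Scale $h$ so that $h'b=1$. For $\delta>0$, the map

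$$R_\delta z=(h'z)b+\delta\big(z-(h'z)b\big)$$

is invertible and fixes $b$. On the compact set $\{z\in D\mid h'z=1\}$, it converges uniformly to $b$ as $\delta\downarrow0$. Since $K$ is a closed cone and $b\notin K$, we have $R_\delta D\cap K=\{0\}$ for small $\delta$. Take $Q=R_\delta^{-1}B$. **Q.E.D.**

**Proof of Proposition 1.2:** Translate $x^*$ to $0$, and put $T=T_X(0)$. In each case we first construct $a\in\Re^n$ and an $r\times n$ matrix $G$ such that

$$a'd+\epsilon\|(Gd)^+\|\ge0,\qquad\forall\ d\in T,\tag{2.8}$$

and such that the set $M$ of Lemma 2.3 has the required property.

For (a), let

$$b=r^{-1/2}(1,\ldots,1),\qquad D=\{z\in\Re^r\mid b'z\ge\epsilon\|z^+\|\}.$$

Then $b\in D$. If $z\in D$ and $b'z\le0$, then $z^+=0$ and $b'z=0$, so $z=0$. Thus Lemma 2.4 applies with $h=b$. Set $G=Q$ and $a=-G'b$. The relation $GT\cap D=\{0\}$ gives (2.8).

Clearly $b\in M$. Any $\mu\in M$ satisfies $(\mu-b)'Gd\ge0$ on $T$, and hence on $\operatorname{conv}T$. Choosing $d\in\operatorname{conv}T$ with $Gd=b$, we get $\mu'b\ge1$. Thus $\mu^*=b$ and $\|\mu^*\|=1$.

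For (b), let

$$b=(-1,0,\ldots,0),\qquad D=\{(z_0,z)\in\Re^{r+1}\mid z_0+\epsilon\|z^+\|\le0\}.$$

On $D$ we have $z_0\le0$ and $\sum_jz_j^+\le\sqrt r\,|z_0|/\epsilon$. Therefore

$$-\Big(1+\frac{\sqrt r}{\epsilon}\Big)z_0-\sum_{j=1}^rz_j\ \ge\ |z_0|+\sum_{j=1}^r(-z_j)^+,$$

and the right side vanishes on $D$ only at the origin. Apply Lemma 2.4 with $m=r+1$, and write $Qd=(a'd,Gd)$. Again (2.8) holds. Some $d\in\operatorname{conv}T$ has $a'd=-1$ and $Gd=0$, so $M$ is empty.

To pass from $T$ to $X$, we use a standard smoothing device (compare [GoT71] and [RoW98], Theorem 6.11). For $t>0$, let

$$\omega(t)=\sup\left\{\frac{\operatorname{dist}(x,T)}{\|x\|}\ \middle|\ x\in X,\ 0<\|x\|\le t\right\},$$

with value $0$ if the set is empty. This function is nondecreasing and bounded by $1$. It tends to $0$ as $t\downarrow0$, by the definition of $T$. Put $\bar\omega(0)=0$ and

$$\bar\omega(t)=\frac1t\int_t^{2t}\omega(\tau)\,d\tau=\int_1^2\omega(\tau t)\,d\tau,\qquad\phi(x)=\int_0^{2\|x\|}\bar\omega(t)\,dt.$$

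Then $\bar\omega$ is continuous and nondecreasing, with $\omega(t)\le\bar\omega(t)\le\omega(2t)$. Hence $\phi$ is smooth and convex, $\phi(0)=0$, $\nabla\phi(0)=0$, and

$$\phi(x)\ge\|x\|\,\bar\omega(\|x\|)\ge\operatorname{dist}(x,T),\qquad\forall\ x\in X.$$

Let $\beta$ be a Lipschitz constant on $\Re^n$ for the left side of (2.8). Then $a'x+\epsilon\|(Gx)^+\|\ge-\beta\phi(x)$ on $X$. The functions

$$f(x)=a'x+\beta\phi(x)+\|x\|^2,\qquad g(x)=Gx$$

therefore satisfy (1.5). Since $\nabla f(0)=a$, their set of Lagrange multipliers is the set $M$ found above. **Q.E.D.**

**Verification of Example 1.1:** (a) After reordering coordinates, the tangent cone is $\Re^p\times Z$. Here $Z$ consists of the vectors, or the nonnegative vectors, in $\Re^{n-p}$ with at most $q$ nonzero components. By Lemma 2.1, it suffices to compute $\kappa(Z)$.

A linear combination of vectors in $\Re^q$ can be rewritten using at most $q$ of them. By Carathéodory's theorem, the same is true of nonnegative combinations. Thus $BZ=B(\operatorname{conv}Z)$ for every $B$ into $\Re^q$. On the other hand, the projection of $Z$ on $q+1$ coordinates is closed and nonconvex. Hence $\kappa(Z)=q$.

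(b) The tangent cones are known (see, e.g., [ScU15] for rectangular matrices), and can be obtained as follows. By changes of basis, or by a congruence in the semidefinite case, assume that $x^*$ has leading block $I_p$ and zeros elsewhere. A nearby matrix $Y$ belongs to $X$ exactly when its Schur complement $Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ belongs to $Z$, the cone of matrices, or of semidefinite matrices, with rank at most $q$. Replacing $Y_{22}$ by this complement is a local diffeomorphism that fixes $x^*$ and has the identity as its derivative there. So the tangent cone is the product of a vector space with $Z$, and it again suffices to compute $\kappa(Z)$.

For the lower bound, we use the rank reduction argument associated with Barvinok [Bar95] and Pataki [Pat98]; for rectangular matrices, see also Meshulam [Mes89]. Let $B$ map into $\Re^m$, where $m<(q+1)(q+2)/2$. Among the matrices in $\operatorname{conv}Z$ with a given image under $B$, let $Y$ have the least rank $\rho$. Write $Y=U_1U_2'$, where both factors have $\rho$ columns and $U_1=U_2$ in the semidefinite case.

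If $\rho>q$, a dimension count gives a nonzero symmetric $\rho\times\rho$ matrix $\Delta$ with $B(U_1\Delta U_2')=0$. Let $\lambda$ be an eigenvalue of $\Delta$ of largest absolute value. Then $I-\Delta/\lambda$ is positive semidefinite and singular. The matrix $U_1(I-\Delta/\lambda)U_2'$ lies in $\operatorname{conv}Z$, has the same image as $Y$, and has smaller rank. This contradiction shows that $BZ=B(\operatorname{conv}Z)$.

For the upper bound, let $BY$ be the symmetric part of the leading $(q+1)\times(q+1)$ block of $Y$. This map takes values in a space of dimension $(q+1)(q+2)/2$. For $Y\in Z$ the block is singular, so $BY$ is not positive definite. The identity matrix therefore lies in $\operatorname{conv}(BZ)$ but not in $\operatorname{cl}(BZ)$. Thus $\kappa(Z)=(q+1)(q+2)/2-1=q(q+3)/2$. **Q.E.D.**

**Proof of Proposition 1.3:** We first recall the argument for the upper bound. Let $\mu\in M$ satisfy $z'H(\mu)z>0$ for all nonzero $z\in\Gamma$, and let $c>\|\mu\|$. Suppose that $x^k\to x^*$ and

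$$f(x^k)+c\|g^+(x^k)\|<f(x^*).$$

Put $t_k=\|x^k-x^*\|$, and pass to a subsequence along which $(x^k-x^*)/t_k$ converges to a unit vector $z$. Since $\mu'g\le\|\mu\|\,\|g^+\|$, a second order expansion of $f+\mu'g$ gives

$$\tfrac12t_k^2\,z'H(\mu)z+o(t_k^2)+(c-\|\mu\|)\,\|g^+(x^k)\|<0.$$

Hence $z'H(\mu)z\le0$ and $\|g^+(x^k)\|=O(t_k^2)$. The latter relation gives $Gz\le0$, while $f(x^k)<f(x^*)$ gives $\nabla f(x^*)'z\le0$. Thus $z\in\Gamma$, a contradiction. So $x^*$ is a local minimum of $f+c\|g^+\|$. Applying this to $\mu=(1-\theta)\nu^*+\theta\bar\mu$ and letting $\theta\downarrow0$, we obtain the inequality $\le$ in (1.7).

If $\nu^*=0$, this proves (1.7). Assume that $\nu^*\ne0$. It suffices to construct the asserted sequence, since that sequence also gives the inequality $\ge$. Let

$$J=\{j\in A(x^*)\mid\nabla g_j(x^*)'z=0,\ \forall\ z\in\Gamma\}.$$

For $\mu\in M$ and $z\in\Gamma$, the terms of $\nabla f(x^*)'z+\sum_j\mu_j\nabla g_j(x^*)'z$ are nonpositive and add to zero. Hence $\nabla f(x^*)'z=0$ on $\Gamma$, and every multiplier vanishes outside $J$. Define

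$$\Gamma_0=\{z\in\Gamma\mid\nabla g_j(x^*)'z<0,\ \forall\ j\in A(x^*)\setminus J\}.$$

Summing one suitable vector of $\Gamma$ for each $j\in A(x^*)\setminus J$ gives a point of $\Gamma_0$. Adding small positive multiples of this point shows that $\Gamma_0$ is dense in $\Gamma$.

We apply Lemma 2.3(a) to

$$T=\Re^n\times\{zz'\mid z\in\Gamma\},\qquad L=\Re^n\times\{0\},$$

with linear cost and constraint functions

$$\tilde a(w,Y)=\nabla f(x^*)'w+\tfrac12\operatorname{tr}\big(\nabla^2f(x^*)Y\big),$$

$$\tilde G_j(w,Y)=\nabla g_j(x^*)'w+\tfrac12\operatorname{tr}\big(\nabla^2g_j(x^*)Y\big),\qquad j\in J.$$

The multiplier set of the lemma, extended by zeros outside $J$, is exactly $M_2$.

To check the dimension condition, note that $\dim(\tilde GL)$ is the rank of the gradients indexed by $J$. The rank of $\tilde G$ is the dimension of the span of the pairs $\big(\nabla g_j(x^*),\nabla^2g_j(x^*)\big)$, $j\in J$. Projection of this span on the first component has a kernel of dimension at most $s_2$. Hence

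$$\operatorname{rank}\tilde G-\dim(\tilde GL)\le s_2\le\kappa(T),$$

where the last inequality follows from (1.6) and Lemma 2.1.

Lemma 2.3(a) now provides $d^k=\big(w^k,z^k(z^k)'\big)$, with $z^k\in\Gamma$, such that

$$\tilde a(d^k)\to-\|\nu^*\|^2,\qquad\big(\tilde G_j(d^k)\big)^+\to\nu_j^*,\quad j\in J.$$

By density we may take $z^k\in\Gamma_0$. For fixed $k$, put $x(t)=x^*+\sqrt t\,z^k+tw^k$. As $t\downarrow0$, Taylor's theorem gives

$$f(x(t))-f(x^*)=t\,\tilde a(d^k)+o(t),\qquad g_j(x(t))=t\,\tilde G_j(d^k)+o(t),\quad j\in J.$$

For $j\notin J$, we have $g_j(x(t))<0$ for all small $t>0$. Choosing $t_k$ sufficiently small for each $k$, we obtain points $x^k\to x^*$ that satisfy (2.7) with $\nu^*$ in place of $\mu^*$. For large $k$, they form the required sequence.

Finally, (1.6) holds when $s_2\le1$ because every cone has index at least $1$. If $\Gamma$ is a subspace, the cone $\{zz'\mid z\in\Gamma\}$ has index at least $2$. Indeed, it is convex when $\dim\Gamma\le1$, and otherwise it is covered by the semidefinite case of Example 1.1(b) with $p=0$ and $\ell=1$. This last bound is also a consequence of Dines' theorem [Din41]. **Q.E.D.**
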